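# Convergence of Particle-Belief MDPs for Parameter-Private Data Sharing: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short, self-contained proof of the convergence theorem of Yu, Zhou and Yang for parameter-private data sharing. The theorem states that the optimal value of the particle-belief Markov decision process (MDP) tends almost surely to that of the exact belief MDP. We prove one lemma about a single filtering step. Applied forward in time, it gives consistency of the particle filter. Applied backward, it gives convergence of the values. The original Lipschitz and logarithmic integrability hypotheses are not needed. We also state the conditions that the original argument uses implicitly, and show by examples that the theorem is false if they are omitted.

## 1 Introduction

Data released by a dynamical system can reveal its internal parameters. Yu, Zhou and Yang [1] design release policies that balance this leakage, measured by mutual information (MI), against system cost and distortion. They formulate the design as a belief MDP and replace the belief by $N$ weighted particles. Their main guarantee, [1, Theorem 8], is that the resulting optimal value converges almost surely to the exact one.

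Several lines of work bear on this result. Crisan and Doucet [2] prove almost sure consistency of particle filters along a fixed observation sequence, by viewing the filter as a perturbed composition of continuous maps. Douc and Moulines [3] study weighted samples through a notion of consistency that also controls the weights. Lim et al. [4] obtain finite-sample bounds for particle-belief MDPs with finitely many actions and rewards linear in the belief, which excludes the present model. Langen [5] and Kara and Yüksel [6] derive convergence of optimal values from convergence of the model along convergent sequences of states and actions.

Two obstacles separate filter consistency from value convergence. First, the optimal decision depends on the particles, so consistency for each fixed decision does not suffice. Second, MI is nonlinear in the belief. The proof in [1, Appendices C.2–C.3] imports the theorem of [2] and proves convergence of conditional laws and log-likelihood ratios. It then makes the convergence uniform in the decision by the Arzelà–Ascoli theorem. This last step relies on two facts that are not proved there: continuity of the exact value function, and a Lipschitz bound on the continuation value that is uniform in $N$.

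*Statement of Contribution.* We remove these steps by inducting on a stronger, deterministic statement: the values converge along *every* weakly convergent sequence of particle beliefs whose effective sample size is of order $N$. This has three benefits. First, the decision may vary with $N$, so neither equicontinuity nor continuity of the value function is needed. Second, once MI is written as a difference of bounded entropies, one dominated integral handles both the stage cost and the continuation value. Third, the only lemma required also proves filter consistency, for any resampling trigger.

The use of varying sequences comes from [5,6], the treatment of the filter step from [2], and the idea of carrying a weight condition from [3]. Our contribution is to combine them into a direct proof. No convergence theorem from [1–6] is invoked.

## 2 Problem Statement

We use the model of [1, Section 4.2]. The secret $\Theta$ lies in a finite set $\mathcal S_\Theta$ of size $K$ and has true value $\theta^*$. The state $X_t\in\mathsf X$ has transition kernel $p(dx'\mid\theta,x,w)$, where $w$ is an observed external input in a Borel space. Write $z=(\theta,x)\in\mathsf Z=\mathcal S_\Theta\times\mathsf X$. Let $P_w$ be the kernel on $\mathsf Z$ that keeps $\theta$ and moves $x$.

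A belief $\beta$ is a probability measure on $\mathsf Z$. Beliefs carry the topology of weak convergence, denoted $\Rightarrow$, and we write $\beta(f)=\int f\,d\beta$.

At time $t\in\{1,\dots,T\}$, the provider chooses $u\in\mathcal U_t$ and releases $Y_t\in\mathbb R^n$ with density $k_t(y\mid z,\beta;u)$. The next input has law $R(dw'\mid w,y)$. The objective combines the leakage with weight $\rho$, a system cost $r$, and a distortion penalty $\lambda(d-\hat D)$. All model data are Borel measurable.

**Assumption 1 (Regularity conditions).** For each $t$:

1. $\mathsf X$ and $\mathcal U_t$ are compact subsets of Euclidean spaces.
2. $r$ is bounded and continuous, and $d$ is continuous.
3. Each $P_w$ is Feller, i.e., it maps $C(\mathsf Z)$ into itself.
4. $0<\underline k_t(y)\le k_t(y\mid z,\beta;u)\le\overline k_t(y)<\infty$, with $\overline k_t$ integrable.
5. For each $y$, $k_t$ is continuous in $x$, and continuous in $u$ uniformly over $(z,\beta)$.

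These conditions follow from Section 2 and Assumption 6 of [1]. The proof in [1] also uses the following two.

**Assumption 2 (Conditions implicit in [1]).** For each $t$:

- (a) For fixed $y$ and $u$, $k_t$ is continuous in $(z,\beta)$.
- (b) $\int\bar d(y)\,\overline k_t(y)\,dy<\infty$, where $\bar d(y)=\max_x|d(x,y)|$.

Condition (a) spells out the continuous policy required in [1, Lemma 5]. Appendix C.2 of [1] uses it when passing to the limit in the belief argument of $k_t$. It is automatic if $k_t$ does not depend on $\beta$.

Condition (b) is the domination needed for the distortion term in the same appendix. It follows from [1, Assumption 6(iii)] whenever $d$ grows at most linearly in $y$, as does the weighted Euclidean distance used there. Section 5 shows that neither condition can be dropped.

## 3 Belief MDP Formulation

Fix $t$. Given $\beta$ and $u$, the density of the release and the Bayes posterior are

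$$
m_{\beta,u}(y)=\int k_t(y\mid z,\beta;u)\,\beta(dz),\qquad
\beta^{u,y}(dz)=\frac{k_t(y\mid z,\beta;u)\,\beta(dz)}{m_{\beta,u}(y)}. \tag{1}
$$

The next belief is $\beta^{u,y}P_w$. The stage cost of [1] is

$$
C_t(\beta,w,u)=\rho\,I(\Theta;Y_t)+\int m_{\beta,u}(y)\,\beta^{u,y}(\ell_{w,y})\,dy. \tag{2}
$$

Here MI is computed under the law $\beta(dz)\,k_t(y\mid z,\beta;u)\,dy$, and

$$
\ell_{w,y}(\theta,x)=\mathbf 1_{\{\theta=\theta^*\}}\int r(\theta^*,x,x',y)\,p(dx'\mid\theta^*,x,w)+\lambda\big(d(x,y)-\hat D\big).
$$

The optimal values satisfy $V_{T+1}=0$ and $V_t(\beta,w)=\inf_{u\in\mathcal U_t}Q_t(\beta,w,u)$, where

$$
Q_t(\beta,w,u)=C_t(\beta,w,u)+\iint m_{\beta,u}(y)\,V_{t+1}(\beta^{u,y}P_w,w')\,R(dw'\mid w,y)\,dy. \tag{3}
$$

This is [1, Eq. (7)] with the dependence on the current input made explicit.

## 4 Particle-Belief Formulation and Its Convergence

### 4.1 Particle formulation of belief state

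A particle belief is a list of $N$ points $z_i$ with weights $\omega_i\ge0$ summing to one. We also view it as the measure $\mu=\sum_i\omega_i\delta_{z_i}$. Its inverse effective sample size is

$$
s(\mu)=\sum_i\omega_i^2\ \ge\ 1/N .
$$

The filter starts from $N$ independent, equally weighted samples of the prior $\beta_1$. Each step has three parts.

1. Reweight $\mu$ to $\nu=\mu^{u,y}$ by (1).
2. If a trigger fires, draw $N$ equally weighted particles from $\nu$ by an unbiased resampling scheme. The trigger may be any Borel function of the list $\nu$.
3. Move the particles independently according to $P_w$.

We take the resampling draws to be independent given $\nu$. This covers the sequential importance resampling named in [1], as well as stratified and residual resampling. Appendix A.3 extends the proof to every consistent scheme.

Let $\mathsf S_w\nu$ denote the random output of parts 2 and 3. Given $\nu$, its weights are deterministic and its particles are independent. Whether or not the trigger fires,

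$$
s(\mathsf S_w\nu)\le s(\nu),\qquad \mathbb E\big[(\mathsf S_w\nu)(f)\mid\nu\big]=\nu(P_wf). \tag{4}
$$

The particle values of [1, Eq. (12)] satisfy $V^{(N)}_{T+1}=0$ and $V^{(N)}_t(\mu,w)=\inf_{u\in\mathcal U_t}Q^{(N)}_t(\mu,w,u)$, where

$$
Q^{(N)}_t(\mu,w,u)=C_t(\mu,w,u)+\iint m_{\mu,u}(y)\,\mathbb E\big[V^{(N)}_{t+1}(\mathsf S_w\mu^{u,y},w')\big]\,R(dw'\mid w,y)\,dy. \tag{5}
$$

The integrands in (3) and (5) are measurable for the usual reason. Lower semianalytic functions are universally measurable, and they are preserved by sums, partial infima and integration against Borel kernels [7, Lemma 7.30, Propositions 7.47–7.48].

### 4.2 Asymptotic convergence of Bellman equation

Let $\mu_N$ be an $N$-particle belief for each $N$. We say that $\mu_N$ **tracks** $\beta$ if

$$
\mu_N\Rightarrow\beta\qquad\text{and}\qquad s(\mu_N)=O(1/N).
$$

Weak convergence alone need not survive a filtering step, since a single particle could carry all the weight. Tracking does survive (see Appendix A.1 for proof).

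**Lemma 1 (One-step stability).** *Let Assumptions 1 and 2 hold. Fix $t,w,y$, and let $u_N\to u$ in $\mathcal U_t$. Suppose that the possibly random sequence $\mu_N$ tracks $\beta$ almost surely. Put $\nu_N=\mu_N^{u_N,y}$ and $\nu=\beta^{u,y}$. Then, almost surely,*

$$
m_{\mu_N,u_N}(y)\to m_{\beta,u}(y),\qquad \nu_N\text{ tracks }\nu,\qquad \mathsf S_w\nu_N\text{ tracks }\nu P_w .
$$

*Moreover, the initial particle beliefs track $\beta_1$ almost surely.*

Fix a history $h_t=(w_{1:t},y_{1:t-1})$ and the decisions applied along it. Let $\beta_t$ and $\hat\beta_t^{(N)}$ be the resulting exact and particle beliefs. Part (b) below is the conclusion of [1, Theorem 8].

**Theorem 2 (Asymptotic convergence of Bellman equation).** *Under Assumptions 1 and 2, the following hold for every $t$.*

*(a) If a deterministic sequence $\mu_N$ tracks a belief $\beta$, then $V_t^{(N)}(\mu_N,w)\to V_t(\beta,w)$ for every $w$.*

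*(b) For every history,*

$$
\lim_{N\to\infty}V_t^{(N)}\big(\hat\beta_t^{(N)},w_t\big)=V_t(\beta_t,w_t)\qquad\text{almost surely.}
$$

**Proof sketch for Theorem 2.** Part (a) is a backward induction. Lemma 1 and dominated convergence give convergence of $Q_t^{(N)}$ along every convergent sequence of decisions, and compactness passes this to the infima. For (b), iterating Lemma 1 shows that almost every run of the filter satisfies the hypothesis of (a). The full proof is in Appendix A.2.

## 5 Examples

The following examples satisfy Assumption 6 of [1] as printed, yet the values do not converge. The implicit conditions therefore cannot simply be omitted.

In all three, take $K=1$, a single decision, $r=0$, $\lambda=1$ and $\hat D=0$. The state is constant in time and uniform on $\mathsf X=[0,1]$. Let $\phi(y)=e^{-|y|}/2$, which has mean $0$, first absolute moment $1$ and second moment $2$.

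**Continuity in the belief.** Let $T=1$ and $d=|x-y|$. Set $k_1=\phi(y-3)$ if $\beta$ has finite support, and $k_1=\phi(y)$ otherwise. The functions $e^{\pm3}\phi$ serve as envelopes. The exact value is at most $3/2$, while every particle value is at least $2$. Only Assumption 2(a) fails.

**Growth of the distortion.** Let $T=1$ and $d=(x-y)^2$. With $\sigma=|\int x\,d\beta-1/2|$, set

$$
k_1(y\mid\beta)=(1-\sigma^2)\phi(y)+\sigma^3\phi(\sigma y).
$$

This density is continuous in $\beta$. Since $\sigma\le1/2$ and $\sigma(1+|y|)\le1+|\sigma y|$, it lies between $\phi/2$ and $c(1+|y|)^{-3}$ for a constant $c$. These envelopes meet all the integrability conditions in [1].

The density is centered. Its second moment is $2$ at $\sigma=0$ and $4-2\sigma^2$ for $\sigma>0$. The exact belief has $\sigma=0$, whereas the particle beliefs have $0<\sigma\to0$ almost surely. Hence the exact value is $7/3$, but the particle values tend to $13/3$. Only Assumption 2(b) fails.

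**Resampling.** Let $T=2$, $d=|x-y|$ and $k_t=\phi$. Always resample, by drawing one particle according to the weights and copying it $N$ times. This scheme is conditionally unbiased. For every $N$, however, the particle value at time $2$ has the law of $\xi+e^{-\xi}$ with $\xi$ uniform on $[0,1]$, so it cannot converge to a constant. Unbiasedness alone is thus insufficient. See [8] for a study of which schemes are consistent.

## 6 Conclusion

We derived the convergence theorem of [1] from one property of the filter: each step preserves weak convergence together with an effective sample size of order $N$. The argument allows any resampling trigger and any measurable dynamics for the external input. Like the original theorem, it is asymptotic and gives no rate.

## Appendix A Proofs of Section 4

### A.1 Proof for Lemma 1

*Reweighting.* Work on the event that $\mu_N$ tracks $\beta$. By Assumptions 1(5) and 2(a), $k_t(y\mid z,\beta;u)$ is jointly continuous in $(z,\beta,u)$. As $\mathsf Z$ is compact, $g_N=k_t(y\mid\cdot,\mu_N;u_N)$ converges uniformly to $g=k_t(y\mid\cdot,\beta;u)$. Hence

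$$
\mu_N(g_Nf)\to\beta(gf)\qquad\text{for all }f\in C(\mathsf Z). \tag{A.1}
$$

Taking $f=1$ gives $m_{\mu_N,u_N}(y)\to m_{\beta,u}(y)>0$, and dividing gives $\nu_N\Rightarrow\nu$. Reweighting multiplies each weight by at most $\overline k_t(y)/\underline k_t(y)$, so $s(\nu_N)=O(1/N)$.

*Sampling.* Put $\eta_N=\mathsf S_w\nu_N$. By (4), $s(\eta_N)=O(1/N)$ almost surely.

Hoeffding's inequality [9, Theorem 2] states that a sum of independent variables $\xi_i\in[-a_i,a_i]$ deviates from its mean by at least $\varepsilon$ with probability at most $2\exp\big(-\varepsilon^2/(2\sum_i a_i^2)\big)$. Let $f\in C(\mathsf Z)$ with $|f|\le1$. Apply the inequality to $\eta_N(f)$ conditionally on $\nu_N$, use (4), and take expectations:

$$
\mathbb P\Big(|\eta_N(f)-\nu_N(P_wf)|\ge N^{1/4}s(\eta_N)^{1/2}\Big)\le2e^{-\sqrt N/2}. \tag{A.2}
$$

The right side is summable, so the Borel–Cantelli lemma gives $\eta_N(f)-\nu_N(P_wf)\to0$ almost surely. By the Feller property, $\nu_N(P_wf)\to\nu(P_wf)$. Letting $f$ range over a countable dense subset of the unit ball of $C(\mathsf Z)$ gives $\eta_N\Rightarrow\nu P_w$ almost surely.

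The same argument applies to the initial sample, with $s=1/N$ and mean $\beta_1(f)$. ∎

### A.2 Proof for Theorem 2

Let $H(\beta)\in[0,\log K]$ be the entropy of the $\theta$-marginal of $\beta$. It is continuous in $\beta$ because $\mathcal S_\Theta$ is finite. Since MI equals prior entropy minus expected posterior entropy, (5) becomes

$$
Q_t^{(N)}(\mu,w,u)=\iint m_{\mu,u}(y)\Big[\rho H(\mu)-\rho H(\mu^{u,y})+\mu^{u,y}(\ell_{w,y})+\mathbb E\,V_{t+1}^{(N)}(\mathsf S_w\mu^{u,y},w')\Big]R(dw'\mid w,y)\,dy. \tag{A.3}
$$

The same formula gives $Q_t$, with last term $V_{t+1}(\mu^{u,y}P_w,w')$. The function $\ell_{w,y}$ is continuous, because $d$ is continuous, $r(\theta^*,\cdot,\cdot,y)$ is uniformly continuous on $\mathsf X^2$, and $P_w$ is Feller.

The first three terms in the bracket are bounded by a constant times $1+\bar d(y)$, and $m_{\mu,u}\le\overline k_t$. By Assumptions 1(4) and 2(b), the stage costs are uniformly bounded, and hence so are all the value functions. The integrand of (A.3) is therefore dominated by a fixed multiple of the integrable function $(1+\bar d)\,\overline k_t$.

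*Part (a).* The claim is trivial at time $T+1$. Assume it at time $t+1$, fix $w$, and let $\mu_N$ track $\beta$. We first show that

$$
Q_t^{(N)}(\mu_N,w,u_N)\to Q_t(\beta,w,u)\qquad\text{whenever }u_N\to u. \tag{A.4}
$$

Fix $(y,w')$ and use the notation of Lemma 1. By that lemma, the density and the first three bracketed terms in (A.3) converge to their counterparts at $(\beta,u)$.

The lemma also shows that almost every realization of the sequence $\mathsf S_w\nu_N$ tracks $\nu P_w$. The induction hypothesis applies to each such realization, so bounded convergence gives

$$
\mathbb E\,V_{t+1}^{(N)}(\mathsf S_w\nu_N,w')\to V_{t+1}(\nu P_w,w').
$$

Thus the integrand converges at every $(y,w')$, and dominated convergence proves (A.4).

Constant sequences in (A.4) give $\limsup_NV_t^{(N)}(\mu_N,w)\le V_t(\beta,w)$.

For the reverse inequality, choose $u_N$ that minimizes $Q_t^{(N)}(\mu_N,w,\cdot)$ to within $1/N$. By compactness, there is a subsequence along which $V_t^{(N)}(\mu_N,w)$ tends to its lower limit and $u_N$ tends to some $u$. Redefine $u_N=u$ off this subsequence. Then (A.4) gives

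$$
\liminf_NV_t^{(N)}(\mu_N,w)=Q_t(\beta,w,u)\ge V_t(\beta,w).
$$

*Part (b).* The initial particle beliefs track $\beta_1$ almost surely. Applying Lemma 1 at each step of the history shows that $\hat\beta_t^{(N)}$ tracks $\beta_t$ almost surely. Now apply (a) to each such realization. ∎

### A.3 Other conventions for the particle recursion

The description in [1] leaves two choices open. Neither affects the result.

*Dependent resampling draws.* Call a scheme consistent if it maps almost surely weakly convergent particle beliefs to equally weighted ones with the same almost sure limit (cf. [2,8]). For such a scheme, both $\nu_N$ and its resampled version track $\nu$. So the particle belief just before propagation tracks $\nu$, whatever the trigger does. Use this belief in place of $\nu_N$ in (A.2). Lemma 1 follows, and Appendix A.2 is unchanged.

*Use of the exact belief.* One may draw $Y_t$ in (5) from the exact belief, or pass the exact belief to $k_t$ as in [1, Lemma 4]. The particle value then has the exact belief $\pi$ as an additional argument. Run the induction over pairs with $\mu_N$ tracking $\beta$ and $\pi_N\Rightarrow\beta$.

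Whichever of the two is passed to $k_t$, the likelihoods $g_N$ converge uniformly to $g$, so (A.1) holds for both $\mu_N$ and $\pi_N$. Both release densities therefore tend to $m_{\beta,u}(y)$, and the exact update of $\pi_N$ tends weakly to $\nu P_w$. The domination and the rest of the proof are unchanged. Taking $\pi_N=\beta_t$ gives (b).
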